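# A Short Proof That Channel Alphabets Separable into Three or More Parts Are Above Tree Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prefix code on three or more channels need not have a decoding tree, and insisting on one can cost compression. Yin, Wong, Tahernia and Lai proved that this loss occurs for some source whenever the channel alphabet sizes are $t$-separable for some $t\ge 3$. Their proof builds a $t$-dimensional code over product alphabets that involves every channel. We give a shorter, self-contained proof of the same theorem. Whatever $t$ and the number of channels are, it uses one explicit code on just three channels. A further argument with the same code shows that three distinct irreducible alphabet sizes already force the loss, so the separability condition is not necessary.

## I. Introduction

On a single channel, prefix codes and decoding trees are the same objects, and Huffman's procedure [1] finds an optimal one. Yao and Yeung [2] extended prefix codes to several parallel channels. They found a three-channel prefix code without a decoding tree, but showed that trees lose no compression when all channels have the same alphabet size.

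For unequal sizes, the Kraft inequality and the entropy bound were extended in [3]. Two-channel prefix codes always have decoding trees, and a generalized Huffman procedure yields an optimal tree-decodable code for any number of channels [4]. Yin, Wong, Tahernia and Lai [5, Theorem 5] showed that a prefix code can do strictly better if the alphabet sizes are $t$-separable for some $t\ge3$.

Theirs is the only earlier proof we know of. It merges each of the $t$ parts into a product channel and builds a cyclic $t\times t$ *selvage core* over these channels. It then checks that the core is prefix-free, pads it, counts the padding in a rectangle packing, and translates the code back to the original channels. Finally, the multichannel entropy bound fixes the codeword lengths of any competing tree, and no channel can serve as its root.

We keep the plan of fixing the lengths and then examining the root, which is due to [5]. The simplification comes from observing that *one channel from each of three parts is enough*. Separation is a statement about long words, but it also constrains two-symbol words, because these can be extended to long ones. This removes the product channels, the translation, the cyclic core and the count of the padding. What remains is a list of five patterns and the inequality $\ln x\le x-1$. Afterwards, and independently of the short proof, we use the same five patterns to weaken the hypothesis.

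## II. Preliminaries

Write $\mathbb N=\{0,1,2,\dots\}$ and $\mathbb Z_q=\{0,\dots,q-1\}$. The empty string is $\epsilon$. All sources and codes are finite, and all source probabilities are positive.

### A. Multichannel Prefix Codes

Fix $n$ channels with *sizes* $Q=(q_i)_{i\in\mathbb Z_n}$, where $q_i\ge2$. A *word* $\mathbf u$ is an $n$-tuple whose $i$-th component is a string over $\mathbb Z_{q_i}$, say of length $\ell_i$. The word *uses* channel $i$ if $\ell_i>0$. Its *weight* is
$$w(\mathbf u)=\prod_{i\in\mathbb Z_n}q_i^{\ell_i},$$
so $\ln w(\mathbf u)$ is its descriptive length in nats.

Two words are *prefix-free* if, on some channel, neither component is a prefix of the other. A *prefix code* consists of pairwise prefix-free words. A code $C=\{\mathbf u_k\}$ on probabilities $P=\{p_k\}$ has expected length $L(C)=\sum_k p_k\ln w(\mathbf u_k)$. It is *optimal* in a class of codes if it minimizes $L$ in that class.

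In a *decoding tree*, each non-leaf node has a *class* $i\in\mathbb Z_n$, and its branches carry distinct symbols of $\mathbb Z_{q_i}$. We call $q_i$ the size of the node. The path from the root to a leaf spells a codeword: each symbol is appended to the channel given by the class of the node it leaves. Codes obtained in this way are *tree-decodable*. The weight of a leaf, meaning that of its codeword, is the product of the sizes of the nodes above it.

**Kraft Inequality for Trees:** Walk down from the root, drawing a uniform symbol at each non-leaf node and halting if that symbol has no branch. This *random walk* ends at the leaf $\mathbf u$ with probability $1/w(\mathbf u)$. Hence
$$\sum_{\text{leaves }\mathbf u}\frac1{w(\mathbf u)}\le1. \tag{1}$$

**Definition 1** (Tree Line [5]). $Q$ is *above tree line on $P$* if some optimal tree-decodable code on $P$ fails to be an optimal prefix code on $P$. It is *above tree line* if this happens for some $P$.

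### B. Separation

We index by channels, so that repeated sizes cause no ambiguity.

**Definition 2** ($t$-Separation [5]). A set $I\subseteq\mathbb Z_n$ is *separated* if every $(x_i)\in\mathbb N^n$ with
$$\prod_{i\in\mathbb Z_n}q_i^{x_i}=\prod_{i\notin I}q_i \tag{2}$$
has $x_i=0$ for all $i\in I$. The tuple $Q$ is *$t$-separable* if $\mathbb Z_n$ can be partitioned into $t$ non-empty separated sets, called *parts*.

In terms of words, $I$ is separated when no word of weight $\prod_{i\notin I}q_i$ uses a channel of $I$.

## III. Main Result

We first describe the code and then apply it. Appendices I–III contain the whole proof of the theorem of [5] and rely on no cited result.

### A. The Five-Pattern Code

Call a prefix code $C$ *complete* if $\sum_{\mathbf u\in C}1/w(\mathbf u)=1$. In that case the multiset $P_C=\{1/w(\mathbf u)\}_{\mathbf u\in C}$ is a probability distribution. A tree can compete with $C$ on $P_C$ only by copying its weights. This is the standard equality case of the entropy bound (see, e.g., [4, Theorem 2]), which we need only for trees.

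**Lemma 1.** *Let $C$ be a complete prefix code. Then $Q$ is above tree line on $P_C$, or some decoding tree has the same multiset of weights as $C$.*

**Definition 3** (Five-Pattern Code). Choose three distinct channels, of sizes $a,b,c$, and leave all other channels empty. The *five-pattern code* consists of all words of the following forms, where each $+$ ranges independently over the non-zero symbols of its channel.

| Pattern | $(+,+,\epsilon)$ | $(0,\epsilon,+)$ | $(\epsilon,0,0)$ | $(+,0,+)$ | $(0,+,0)$ |
|---|:-:|:-:|:-:|:-:|:-:|
| Weight | $ab$ | $ac$ | $bc$ | $abc$ | $abc$ |

The binary case is not new. Up to renaming symbols, the first three patterns are then the example of [2], reproduced in [4, Example 3]. All five form the $(2,2,2)$-ary selvage code of [5], which is also a familiar subcube partition in query complexity (see, e.g., [6, Example 2.4]).

**Lemma 2.** *The five-pattern code is a complete prefix code.*

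*Example 1.* For $(a,b,c)=(2,3,5)$, the code has 13 words: two of weight $6$, four of weight $10$, one of weight $15$ and six of weight $30$. In a tree with these weights, the size of the root would divide $6$, $10$ and $15$, which is impossible. So this one source puts every $Q$ containing $2$, $3$ and $5$ above tree line. For comparison, the construction in [5] uses a source with 2287 symbols for $Q=(2,3,5,7,11)$ with singleton parts.

### B. Sufficient Condition

**Theorem 1** ([5, Theorem 5]). *If $Q$ is $t$-separable for some $t\ge3$, then $Q$ is above tree line.*

The proof follows Example 1, with separation in place of divisibility. We put the five-pattern code on channels from three different parts. Whichever part contains the class of the root, two of the three channels lie outside it. The product of their sizes is then a weight that the tree cannot produce.

### C. A Weaker Sufficient Condition

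This subsection is not needed for Theorem 1. Call a size in $Q$ *irreducible* if it is not a product of two or more sizes in $Q$, repetitions allowed.

**Theorem 2.** *If $Q$ has at least three distinct irreducible sizes, then $Q$ is above tree line.*

Here the root alone may give no contradiction. Instead, the first two patterns carry so much probability that one of their weights must occur in the same branch of the root as the weight $bc$. The contradiction then appears one level down.

By the next lemma, Theorem 2 contains Theorem 1. The example after it shows that Theorem 2 is strictly stronger.

**Lemma 3.** *If $Q$ is $t$-separable, then $Q$ has at least $t$ distinct irreducible sizes.*

*Example 2.* In $(4,6,9)$ and in $(4,6,10,15)$, a product of two or more sizes is at least $16$. So all sizes are irreducible, and both tuples are above tree line. Neither is $t$-separable for any $t\ge3$. For the first, $6^2=4\cdot9$ shows that the channel of size $6$ cannot form a part by itself. For the second, see [5, Example 7].

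## IV. Concluding Remarks

One code on three channels proves the theorem of [5] for all $t\ge3$ and any number of channels. The authors of [5] asked whether their condition, or a relaxation of it, is necessary. Example 2 shows that the condition itself is not. Theorem 2 provides a relaxation, and we leave open whether that relaxation is necessary.

## Appendix I: Proof of Lemma 1

Write $P_C=\{p_k\}$. Tree-decodable codes on $P_C$ exist, for instance on a single channel, and only finitely many codes have expected length below any given bound. So there is an optimal tree-decodable code $T$. Let $1/r_k$ be the weight of its codeword for $p_k$.

If $Q$ is not above tree line on $P_C$, then $L(T)\le L(C)$. By $\ln x\le x-1$ and (1),
$$0\le L(C)-L(T)=\sum_k p_k\ln\frac{r_k}{p_k}\le\sum_k(r_k-p_k)\le0 .$$
Since $\ln x=x-1$ only at $x=1$, we get $r_k=p_k$ for all $k$. ∎

## Appendix II: Proof of Lemma 2

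Say that a codeword *covers* a triple in $\mathbb Z_a\times\mathbb Z_b\times\mathbb Z_c$ if they agree on every channel that the codeword uses. Sort the triples into eight types according to which entries are zero. In order, the five patterns cover the types
$$\{{+}{+}0,\ {+}{+}{+}\},\quad\{00{+},\ 0{+}{+}\},\quad\{000,\ {+}00\},\quad\{{+}0{+}\},\quad\{0{+}0\}.$$
Each type appears once, so each triple is covered by exactly one codeword. Two codewords that are not prefix-free would cover a common triple, so the code is a prefix code. A codeword $\mathbf u$ covers a fraction $1/w(\mathbf u)$ of the triples, so the code is complete. ∎

## Appendix III: Proof of Theorem 1

Choose one channel from each of three different parts, and take the five-pattern code on them. Suppose $Q$ is not above tree line. By Lemmas 1 and 2, some decoding tree has the same weights as this code. Let $i$ be the class of its root, so that every codeword of the tree uses channel $i$. Let $I$ be the part containing $i$.

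Two of the three chosen channels, say $j$ and $k$, lie outside $I$. The tree has a codeword of weight $q_jq_k$. Append to it one symbol on each channel outside $I\cup\{j,k\}$. The resulting word has weight $\prod_{h\notin I}q_h$ and uses the channel $i\in I$. This is impossible, because $I$ is separated. ∎

## Appendix IV: Proof of Theorem 2

Here a *product* means a possibly empty product of sizes in $Q$, repetitions allowed. Let $a<b<c$ be the three smallest irreducible sizes. Every size factors into irreducible sizes, so every product other than $1$ is at least $a$.

Take the five-pattern code on channels of sizes $a,b,c$, in this order, and suppose $Q$ is not above tree line. By Lemmas 1 and 2, some decoding tree has the same weights as this code. We may assume that all its nodes have irreducible sizes. Indeed, a node of size $s_1\cdots s_d$ can be replaced by $d$ levels of nodes of sizes $s_1,\dots,s_d$ without changing the weight of any leaf.

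Let $q$ be the size of the root. Some leaf has weight $ab$, so $ab=qm$ for a product $m$. As $q$ is irreducible, $m\ne1$. Hence $m\ge a$ and $q\le b$, that is, $q\in\{a,b\}$.

Call a leaf *light* if its weight is $ab$ or $ac$. There are $(a-1)(b-1)$ leaves of the first kind and $c-1$ of the second. So the random walk ends at a light leaf with probability
$$\Big(1-\frac1a\Big)\Big(1-\frac1b\Big)+\frac1a\Big(1-\frac1c\Big)>1-\frac1b\ge1-\frac1q .$$
Let $v$ be the child of the root on the path to the leaf of weight $bc$. The walk misses $v$ with probability exactly $1-1/q$, so the subtree at $v$ also contains a light leaf. In particular, $v$ is not a leaf. Let $q'$ be its size. Every leaf below $v$ has weight $qq'$ times a product.

*Case 1: $q=b$.* The leaf of weight $bc$ shows that $c$ is $q'$ times a product, so $q'=c$ by irreducibility. Then every leaf below $v$ has weight at least $bc$. None of them is light, a contradiction.

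*Case 2: $q=a$.* The light leaf shows that $b$ or $c$ is $q'$ times a product, so $q'\in\{b,c\}$. The leaf of weight $bc$ then shows that $bc/q'$ is $a$ times a product. But $bc/q'\in\{b,c\}$ is irreducible and differs from $a$, a contradiction. ∎

## Appendix V: Proof of Lemma 3

Suppose $q_k$ equals $q_i$ times a possibly empty product of sizes, and let $I$ be the part containing $i$. Then $k\in I$, for otherwise substituting this expression for $q_k$ in the right-hand side of (2) would give a solution with $x_i\ge1$. Thus each part contains the irreducible factors of its sizes, and channels of equal size lie in the same part. Each of the $t$ parts therefore has an irreducible size that occurs in no other part. ∎

## References

[1] D. A. Huffman, "A method for the construction of minimum-redundancy codes," *Proc. IRE*, vol. 40, no. 9, pp. 1098–1101, 1952.

[2] H. Yao and R. W. Yeung, "Zero-error multichannel source coding," in *Proc. IEEE Information Theory Workshop*, 2010.

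[3] H. H. F. Yin, K. H. Ng, Y. T. Shing, R. W. F. Lai, and X. Wang, "Decision procedure for the existence of two-channel prefix-free codes," arXiv:1904.12112, 2019.

[4] H. H. F. Yin, X. Wang, K. H. Ng, R. W. F. Lai, L. K. L. Ng, and J. P. K. Ma, "On multi-channel Huffman codes for asymmetric-alphabet channels," arXiv:2105.03606, 2021.

[5] H. H. F. Yin, H. W. H. Wong, M. Tahernia, and R. W. F. Lai, "Multichannel optimal tree-decodable codes are not always optimal prefix codes," arXiv:2205.05122, 2022.

[6] L. Köhler-Schindler and J. E. Steif, "A study of distributional complexity measures for Boolean functions," arXiv:2408.12995, 2024.
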